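\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\newcommand{\T}{^{\top}}
\newcommand{\Ru}{\mathcal{R}_u}

\begin{document}

\title{A Short Proof of Global Asymptotic Stability for Hybrid Attitude
Estimation with Intermittent Vector Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the global asymptotic stability theorem of Wang and Tayebi
for attitude estimation on $SO(3)$ from intermittent, multi-rate vector
measurements. We give a short and self-contained proof for their closed-loop
system under their hypotheses: sampling intervals bounded above and below, a
positive definite weighting matrix whose largest eigenvalue is simple, and
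their choice of parameters. Two explicit terms are added to the switching cost
of the observer. The sum is non-increasing along flows and across both kinds of
jumps, on the whole state space, so neither a cascade argument nor an
invariance principle is needed. We also point out a factor of two between the
stated closed-loop system and the observer equations. The same proof covers the
latter if the innovation is halved, or if the gains satisfy $k_\theta<4k_o$.
\end{abstract}

\section{Introduction}
The attitude of a rigid body is usually estimated by integrating gyro readings
and correcting the result with body-frame observations of known inertial
vectors. Smooth observers on $SO(3)$, such as the complementary filter
\cite{mahony}, have undesired equilibria and can only be almost globally
convergent. Hysteresis-based switching \cite{mayhew} removes this limitation,
and has led to global observers for continuous measurements \cite{berkane17}.
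A convenient switching mechanism, with one cost function and one scalar
auxiliary variable, was introduced in \cite{wang22} on the basis of
\cite{berkaneconstr}. In a separate line of work, almost global observers for
sampled measurements were obtained in \cite{khosravian,berkane19}.

Wang and Tayebi \cite{WT} combined switching with intermittent, multi-rate
measurements. Their main result \cite[Theorem 2]{WT} is the global asymptotic
stability (GAS) of the resulting closed-loop system. The difficulty is that
this system has two kinds of jumps. A measurement may increase the cost that
the observer uses for switching, while a switch may increase the potential of
the true attitude error. The Lyapunov function in \cite{WT} is built on the
latter potential, and is shown to be monotone only once the vector estimation
errors are small. The proof therefore has several stages: exponential stability
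of the vector errors, an analysis of the attitude subsystem, exclusion of Zeno
behaviour and finite escape during the transient, and an application of the
hybrid invariance principle \cite{sanfelice}. The location of the undesired
equilibria is imported from \cite{wang22}. Reduction theorems \cite{maggiore}
provide a general framework for such staged arguments, but still need the
subsystems and the boundedness of solutions to be studied separately. We are
not aware of another proof of \cite[Theorem 2]{WT}.

In this paper, we build the Lyapunov function on the switching cost instead.
The contributions are the following:
\begin{itemize}
\item[1)] \textit{One globally monotone function:} We add to the cost a term
proportional to the norms of the vector errors, and a timer-weighted quadratic
term. The sum never increases, however large the errors are. Stability,
completeness and convergence follow directly, with no transient to be treated.
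\item[2)] \textit{A self-contained proof:} We prove \cite[Theorem 2]{WT} under
its original hypotheses (Assumptions \ref{as:A} and \ref{as:T} and the
parameter choice \eqref{eq:P} below). No result from the literature on hybrid
stability or synergistic potentials is invoked.
\item[3)] \textit{A bound on the number of switches:} Under the same
hypotheses, the proof bounds the total number of switches explicitly, and shows
that convergence is uniform over compact sets of initial conditions.
\end{itemize}
The almost global result of \cite{WT} for the observer without switching is not
considered here. The relation between the closed-loop system and the observer
equations of \cite{WT} is discussed in Remark \ref{rem:two}.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:problem}
states the assumptions. Section \ref{sec:main} recalls the closed-loop system
and presents the results, which are proved in the appendices.

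\section{Preliminary Material}\label{sec:prelim}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm and $SO(3)$ for the group of
rotation matrices. For $a\in\mathbb{R}^3$, the matrix $a^\times$ is defined by
$a^\times b=a\times b$. For $M\in\mathbb{R}^{3\times3}$, the vector $\psi(M)$
is defined by $\psi(M)^\times=\frac12(M-M\T)$. Thus $\psi(M)=0$ exactly when
$M$ is symmetric, and
\begin{equation}\label{eq:psi}
\psi(ab\T)=\tfrac12\, b\times a .
\end{equation}
The rotation by an angle $\theta$ about a unit vector $u$ is
\begin{equation}\label{eq:rod}
\Ru(\theta)=e^{\theta u^\times}
=I_3+\sin\theta\,u^\times+(1-\cos\theta)(uu\T-I_3).
\end{equation}

\subsection{Hybrid Systems Framework}
Only the basic definitions of \cite{goebel} are needed. A solution $x(t,j)$ is
indexed by the elapsed time $t$ and the number of jumps $j$. It may follow a
differential equation while in the flow set, and may jump when in the jump set.
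It is \textit{maximal} if it has no proper extension, and \textit{complete} if
$t+j$ is unbounded on its domain $\dom x$. Let $|x|_{\mathcal A}$ be the
distance from $x$ to a compact set $\mathcal A$. This set is \textit{stable}
if, for every $\epsilon>0$, all solutions starting close enough to $\mathcal A$
satisfy $|x(t,j)|_{\mathcal A}\le\epsilon$ throughout. It is \textit{globally
asymptotically stable} if, in addition, all maximal solutions are complete and
$|x(t,j)|_{\mathcal A}\to0$ as $t+j\to\infty$.

\section{Problem Statement}\label{sec:problem}
The attitude $R\in SO(3)$ obeys $\dot R=R\omega^\times$, where the angular
velocity $\omega$ is available at all times. Constant inertial vectors
$r_1,\dots,r_N\in\mathbb{R}^3$ are known, and each $b_i=R\T r_i$ is measured at
its own sampling instants. Fix weights $\rho_i>0$ and let
$A:=\sum_i\rho_i r_ir_i\T$. Sums over $i$ always run from $1$ to $N$.

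\begin{assum}\label{as:A}
The eigenvalues of $A$ satisfy $0<\lambda_1\le\lambda_2<\lambda_3$.
\end{assum}

\begin{assum}\label{as:T}
There are constants $0<T_m^i\le T_M^i<\infty$ such that $b_i$ is first measured
by time $T_M^i$, and the time between consecutive measurements of $b_i$ lies in
$[T_m^i,T_M^i]$.
\end{assum}

These are the hypotheses of \cite[Theorem 2]{WT}. Assumption \ref{as:A} implies
that the $r_i$ span $\mathbb{R}^3$, so it includes the non-collinearity
condition imposed there. Our aim is a direct proof that the estimation errors
in the closed-loop system of \cite{WT} are globally asymptotically stable.

\section{Hybrid Observer with GAS Guarantees}\label{sec:main}
\subsection{Observer and Closed-Loop System}
The design recalled in this subsection is due to \cite{WT}. Driven by an
innovation $\sigma$, the estimates flow according to
$\dot{\hat R}=\hat R(\omega+k_o\hat R\T\sigma)^\times$ and
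$\dot{\hat r}_i=k_o\sigma\times\hat r_i$. When $b_i$ arrives, $\hat r_i$ is
reset to $\hat r_i+k_r(\hat Rb_i-\hat r_i)$. The observer also carries a
switching variable $\theta\in\mathbb{R}$. The errors are $\tilde R:=R\hat R\T$
and $\tilde r_i:=r_i-\tilde R\hat r_i$, and a timer $\tau_i$ records the time
left until the next measurement of $b_i$. The closed-loop state is
\[
x=(\tilde R,\theta,\tilde r,\tau)\in\mathcal S:=SO(3)\times\mathbb{R}\times
\mathbb{R}^{3N}\times\textstyle\prod_i[0,T_M^i].
\]
We regard $\hat r_i=\tilde R\T(r_i-\tilde r_i)$ and
$\mathcal T:=\tilde R\Ru(\theta)$ as functions of $x$, and set
\begin{subequations}\label{eq:data}
\begin{align}
\phi(\tilde R,\theta,\tilde r)&:=\frac12\sum_i\rho_i
 \|\Ru(\theta)r_i-\hat r_i\|^2+\frac\gamma2\theta^2,\label{eq:phi}\\
\mu(x)&:=\phi(\tilde R,\theta,\tilde r)
 -\min_{\theta'\in\Theta}\phi(\tilde R,\theta',\tilde r),\\
\sigma&:=\Ru(\theta)\psi(A\mathcal T)+d,\qquad
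 d:=\sum_i\rho_i\,(\Ru(\theta)r_i)\times(\tilde R\T\tilde r_i).
 \label{eq:sigma}
\end{align}
\end{subequations}
The closed-loop system is
\begin{subequations}\label{eq:H}
\begin{align}
&\dot{\tilde R}=-k_o\tilde R\sigma^\times,\quad
 \dot\theta=-k_\theta(\gamma\theta+2u\T\sigma),\quad
 \dot{\tilde r}_i=0,\quad\dot\tau_i=-1,
 &&\text{if }\mu(x)\le\delta,\label{eq:flow}\\
&\theta^+\in\operatorname*{arg\,min}_{\theta'\in\Theta}
 \phi(\tilde R,\theta',\tilde r),
 &&\text{if }\mu(x)\ge\delta,\label{eq:switch}\\
&\tilde r_i^+=(1-k_r)\tilde r_i,\quad\tau_i^+\in[T_m^i,T_M^i],
 &&\text{if }\tau_i=0.\label{eq:update}
\end{align}
\end{subequations}
Since $\Ru(\theta)u=u$, this is the system (6), (9b), (20) of \cite{WT}. Its
flow set is the closed set $\mathcal F:=\{x\in\mathcal S:\mu(x)\le\delta\}$. We
call \eqref{eq:switch} a \textit{switch} and \eqref{eq:update} an
\textit{update}. Variables not shown in a jump keep their values. When several
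jumps are enabled, any one of them may be taken. Taking several at once has the
same effect as taking them in turn, with the switch first.

Let $v_1,v_2,v_3$ be orthonormal eigenvectors of $A$ for
$\lambda_1,\lambda_2,\lambda_3$. The set
$\Theta\subset[-\pi,\pi]\setminus\{0\}$ is finite and nonempty,
$\theta_M:=\max_{\theta'\in\Theta}|\theta'|$, and
\begin{equation}\label{eq:P}
u=\sum_{k=1}^3\alpha_kv_k,\qquad 0<\gamma<\frac{4\Delta^*}{\pi^2},\qquad
0<\delta<\Big(\frac{4\Delta^*}{\pi^2}-\gamma\Big)\frac{\theta_M^2}{2}.
\end{equation}
Here $\alpha_1^2+\alpha_2^2+\alpha_3^2=1$, and the three cases of
\cite[(15)]{WT} can be written as follows:
\begin{enumerate}
\item If $\lambda_1=\lambda_2$, then $\alpha_3^2=1-\lambda_1/\lambda_3$ and
$\Delta^*=\lambda_1(1-\lambda_1/\lambda_3)$.
\item If $\lambda_1<\lambda_2$ and
$\lambda_1^{-1}\ge\lambda_2^{-1}+\lambda_3^{-1}$, then $\alpha_1=0$,
$\alpha_k^2=\lambda_k/(\lambda_2+\lambda_3)$ for $k=2,3$, and
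$\Delta^*=\lambda_1$.
\item If $\lambda_1<\lambda_2$ and
$\lambda_1^{-1}<\lambda_2^{-1}+\lambda_3^{-1}$, then
$\Delta^*=2/(\lambda_1^{-1}+\lambda_2^{-1}+\lambda_3^{-1})$ and
$\alpha_k^2=1-\Delta^*/\lambda_k$ for $k=1,2,3$.
\end{enumerate}

\subsection{Stability Analysis}
The target is the compact set
$\mathcal A:=\{x\in\mathcal S:\tilde R=I_3,\ \theta=0,\ \tilde r=0\}$. The
choice \eqref{eq:P} serves to keep the undesired equilibria out of the flow
set.

\begin{lem}\label{lem:gap}
Let Assumption \ref{as:A} and \eqref{eq:P} hold. If $x\in\mathcal F$ satisfies
$\theta=0$, $\tilde r=0$ and $\psi(A\tilde R)=0$, then $\tilde R=I_3$.
\end{lem}
\begin{proof}See Appendix \ref{app:gap}.\end{proof}

\begin{rem}
This fact is \cite[Lemma 1]{WT} combined with the classical description of the
zeros of $\psi(A\tilde R)$; see, for instance, \cite{mahony}. The underlying
computation comes from \cite{berkaneconstr,wang22}. We include a proof so that
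no step is left to a citation.
\end{rem}

Our Lyapunov function is
\begin{equation}\label{eq:V}
V(x):=\phi(\tilde R,\theta,\tilde r)+\sum_i\Big(2\rho_i\|r_i\|\|\tilde r_i\|
+\kappa(\tau_i+h)\|\tilde r_i\|^2\Big),
\end{equation}
with the constants
\[
h:=\frac{\max_iT_M^i}{k_r},\qquad
\kappa:=1+\Big(\frac{k_o}4+\frac{k_\theta}2\Big)\sum_i\rho_i^2\|r_i\|^2 .
\]

\begin{prop}\label{prop:V}
Let Assumptions \ref{as:A} and \ref{as:T} and \eqref{eq:P} hold, with
$k_o,k_\theta>0$ and $0<k_r<1$. Then:
\begin{itemize}
\item[(a)] $V$ is continuous and nonnegative, vanishes exactly on $\mathcal A$,
and has compact sublevel sets.
\item[(b)] $V(x^+)\le V(x)$ at every update, and $V(x^+)\le V(x)-\delta$ at
every switch.
\item[(c)] $\dot V\le-W$ along flows, where $W\ge0$ is continuous on
$\mathcal S$ and positive on $\mathcal F\setminus\mathcal A$.
\end{itemize}
\end{prop}
\begin{proof}See Appendix \ref{app:V}.\end{proof}

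\begin{rem}
The essential term in \eqref{eq:V} is the one of degree one in $\tilde r_i$.
The cost $\phi$ contains the cross term
$\rho_i\tilde r_i\T(\mathcal T-I_3)r_i$. An update multiplies it by $1-k_r$,
which raises it when it is negative. Adding $2\rho_i\|r_i\|\|\tilde r_i\|$
gives a nonnegative quantity that is multiplied by the same factor. No multiple
of $\|\tilde r_i\|^2$ could do this. (For the same reason, the estimate
$|\phi(\tilde R,\theta,\tilde r)-\phi(\tilde R,\theta,0)|\le
\sum_i\rho_i\|\tilde r_i\|^2$ in \cite[Appendix B]{WT} needs an additional term
of degree one.) Timer-weighted quadratic terms are standard for sampled systems
\cite{naghshtabrizi,ferrante} and also appear in \cite{WT}. Lyapunov functions
with cross terms are a familiar tool for cascades \cite{jankovic}.
\end{rem}

Proposition \ref{prop:V} yields \cite[Theorem 2]{WT}, together with two
additional conclusions.

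\begin{thm}\label{thm:main}
Let Assumptions \ref{as:A} and \ref{as:T} and \eqref{eq:P} hold, with
$k_o,k_\theta>0$ and $0<k_r<1$. Then $\mathcal A$ is globally asymptotically
stable for the system \eqref{eq:data}--\eqref{eq:H}. Moreover, each solution
has at most $V(x(0,0))/\delta$ switches, and the convergence is uniform over
compact sets of initial conditions.
\end{thm}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\begin{rem}\label{rem:two}
Theorem \ref{thm:main}, like \cite[Theorem 2]{WT}, concerns the closed-loop
system with $\sigma$ given by \eqref{eq:sigma}. The observer equations of
\cite{WT} use the innovation
$\sigma_R=\sum_i\rho_i\hat r_i\times\Ru(\theta)r_i$, and \cite[(19)]{WT}
identifies the two. That identification omits the factor $\frac12$ in
\eqref{eq:psi}; the exact relation is \eqref{eq:sigmaR} below. Since the form
of $\sigma$ enters our proof only through \eqref{eq:dphi2}, the conclusions of
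Theorem \ref{thm:main} also hold, with the same $V$, in the following cases:
\begin{itemize}
\item[(i)] $\sigma=\frac12\sigma_R$, with no further condition on the gains.
Then \eqref{eq:dphi2} holds with $d$ replaced by $0$.
\item[(ii)] $\sigma=\sigma_R$ and $k_\theta<4k_o$. Then \eqref{eq:dphi} gives
$\dot\phi\le-(k_o\|\sigma_R\|^2-k_\theta|\nu|\|\sigma_R\|+k_\theta\nu^2)$. The
form in parentheses is positive definite in $(\|\sigma_R\|,|\nu|)$, and it
replaces the first two terms of $W$ in \eqref{eq:W}.
\end{itemize}
We make no claim for $\sigma=\sigma_R$ with $k_\theta\ge4k_o$.
\end{rem}

\section{Conclusion}
We have proved the GAS theorem of \cite{WT}, for the closed-loop system and
under the hypotheses stated there, with a single explicit Lyapunov function.
The switching cost handles the switches by design, a term of degree one in the
vector errors handles the updates, and a timer term absorbs the perturbation of
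the flow. As this function is monotone on the whole state space, the remaining
steps are a count of jumps and a compactness argument.

\appendices

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}
The matrix $S:=A\tilde R$ is symmetric, so $S^2=SS\T=A^2$. Hence $S$ commutes
with $A^2$, and therefore with its positive definite square root $A$. It
follows that $\tilde R=A^{-1}S$ is symmetric and commutes with $A$.

Suppose that $\tilde R\ne I_3$. Being a symmetric rotation, it equals
$2vv\T-I_3$ for a unit vector $v$. Since it commutes with $A$, one has
$Av=\lambda v$ for some $\lambda$, and so $S=2\lambda vv\T-A$. By
\eqref{eq:phi},
$\phi(\tilde R,\theta',0)=\tr A-\tr(S\Ru(\theta'))+\frac\gamma2\theta'^2$.
Using \eqref{eq:rod} and $\tr(Su^\times)=0$, we obtain
\begin{equation}\label{eq:drop}
\phi(\tilde R,0,0)-\phi(\tilde R,\theta',0)
=(1-\cos\theta')\Delta-\frac\gamma2\theta'^2,
\end{equation}
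where, with $w_k:=\lambda_k(1-\alpha_k^2)$,
\[
\Delta:=u\T Su-\tr S=w_1+w_2+w_3-2\lambda\big(1-(u\T v)^2\big).
\]
The subtracted term equals $2w_k$ if $v=\pm v_k$. This gives
$\Delta\ge\Delta^*$ in each of the three cases:
\begin{enumerate}
\item Here $w_3=\lambda_1$ and $w_1+w_2=\lambda_1+\Delta^*$. Either $v=\pm v_3$
or $\lambda=\lambda_1$, so the subtracted term is at most $2\lambda_1$.
\item Here the eigenvalues are simple and
$w_2=w_3=\lambda_2\lambda_3/(\lambda_2+\lambda_3)\ge\lambda_1=w_1$. Hence
$\Delta\ge w_1=\Delta^*$.
\item Here the eigenvalues are simple and $w_1=w_2=w_3=\Delta^*$. Hence
$\Delta=\Delta^*$.
\end{enumerate}
Take $\theta'\in\Theta$ with $|\theta'|=\theta_M$ in \eqref{eq:drop}. Since
$1-\cos\theta'\ge2\theta'^2/\pi^2$ on $[-\pi,\pi]$, we get
$\mu(x)\ge(4\Delta^*/\pi^2-\gamma)\theta_M^2/2>\delta$. This contradicts
$x\in\mathcal F$. \hfill$\square$

\section{Proof of Proposition \ref{prop:V}}\label{app:V}
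(a) Multiplication by $\tilde R$ shows that
$\|\Ru(\theta)r_i-\hat r_i\|=\|(\mathcal T-I_3)r_i+\tilde r_i\|$. Expanding the
square gives
\begin{equation}\label{eq:expand}
V=\frac12\sum_i\rho_i\|(\mathcal T-I_3)r_i\|^2+\frac\gamma2\theta^2
+\sum_i(p_i+q_i),
\end{equation}
where
\[
p_i:=\rho_i\Big(2\|r_i\|\|\tilde r_i\|+\tilde r_i\T(\mathcal T-I_3)r_i\Big),
\qquad
q_i:=\Big(\frac{\rho_i}2+\kappa(\tau_i+h)\Big)\|\tilde r_i\|^2 .
\]
Since $\|(\mathcal T-I_3)r_i\|\le2\|r_i\|$, one has $p_i\ge0$. Thus all terms
in \eqref{eq:expand} are continuous and nonnegative. They all vanish exactly
when $\theta=0$, $\tilde r=0$ and $\tilde Rr_i=r_i$ for every $i$. As the $r_i$
span $\mathbb{R}^3$, this means $x\in\mathcal A$. A bound on $V$ bounds
$\theta$ and $\tilde r$, so the sublevel sets are compact.

(b) An update of the $i$-th vector changes only $p_i$ and $q_i$ in
\eqref{eq:expand}. One has $p_i^+=(1-k_r)p_i\le p_i$. Also $q_i^+\le q_i$,
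because $\tau_i=0$ and $\tau_i^+\le k_rh$ give
\[
(1-k_r)^2(\tau_i^++h)\le(1-k_r)^2(1+k_r)h\le h .
\]
A switch changes only $\phi$ in \eqref{eq:V}, and lowers it by
$\mu(x)\ge\delta$.

(c) Let $\sigma_R:=\sum_i\rho_i\hat r_i\times\Ru(\theta)r_i$ and
$\nu:=\gamma\theta+u\T\sigma_R$. By \eqref{eq:psi},
$2\psi(A\mathcal T)=\sum_i\rho_i(\mathcal T\T r_i)\times r_i$. Substituting
$\hat r_i=\Ru(\theta)\mathcal T\T r_i-\tilde R\T\tilde r_i$ in $\sigma_R$
therefore gives
\begin{equation}\label{eq:sigmaR}
\sigma_R=2\Ru(\theta)\psi(A\mathcal T)+d,\qquad\text{so that}\qquad
2\sigma=\sigma_R+d .
\end{equation}
Along \eqref{eq:flow}, the vectors $\hat r_i$ and $\Ru(\theta)r_i$ rotate with
angular velocities $k_o\sigma$ and $\dot\theta u$, respectively. Their norms
are constant, and their inner product has derivative
$(k_o\sigma-\dot\theta u)\T(\hat r_i\times\Ru(\theta)r_i)$. Hence
\begin{equation}\label{eq:dphi}
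\dot\phi=-(k_o\sigma-\dot\theta u)\T\sigma_R+\gamma\theta\dot\theta
=-k_o\sigma\T\sigma_R+\nu\dot\theta .
\end{equation}
Using \eqref{eq:sigmaR} and the inequality
$-a\T(a+b)\le\frac12(\|b\|^2-\|a\|^2)$, we obtain
\begin{equation}\label{eq:dphi2}
\dot\phi=-\frac{k_o}2\sigma_R\T(\sigma_R+d)-k_\theta\nu(\nu+u\T d)
\le-\frac{k_o}4\|\sigma_R\|^2-\frac{k_\theta}2\nu^2
+\Big(\frac{k_o}4+\frac{k_\theta}2\Big)\|d\|^2 .
\end{equation}
Since $\|d\|\le\sum_i\rho_i\|r_i\|\|\tilde r_i\|$, the Cauchy--Schwarz
inequality bounds the last term by $(\kappa-1)\|\tilde r\|^2$. As $\tilde r$ is
constant along flows, the sum in \eqref{eq:V} has derivative
$-\kappa\|\tilde r\|^2$. Therefore
\begin{equation}\label{eq:W}
\dot V\le-W,\qquad
W:=\frac{k_o}4\|\sigma_R\|^2+\frac{k_\theta}2\nu^2+\|\tilde r\|^2 .
\end{equation}
If $W(x)=0$, then $\tilde r=0$, $\sigma_R=0$ and $\theta=0$, so
$\psi(A\tilde R)=0$ by \eqref{eq:sigmaR}. If also $x\in\mathcal F$, Lemma
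\ref{lem:gap} gives $x\in\mathcal A$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
What remains is the usual Lyapunov argument for persistently flowing solutions
(cf.\ \cite[Chapter 3]{goebel}), which we give in full. Consider a maximal
solution with $V(x(0,0))\le c$. By Proposition \ref{prop:V}, $V$ is
non-increasing along it. The solution therefore stays in the compact set
$\{V\le c\}$ and has at most $V(x(0,0))/\delta$ switches. Updates of the $i$-th
vector are at least $T_m^i$ apart, so
\begin{equation}\label{eq:count}
j\le\frac c\delta+\sum_i\Big(1+\frac t{T_m^i}\Big)
\qquad\text{for all }(t,j)\in\dom x .
\end{equation}

\textit{Completeness.} Suppose that $\dom x$ is bounded. The velocity is
bounded on $\{V\le c\}$, so the solution has a limit in $\mathcal S$ at the end
of its last interval, and by maximality it reaches this point. There, either a
jump is enabled, or $\mu<\delta$ and all $\tau_i>0$, in which case the smooth
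flow \eqref{eq:flow} can be continued. Both alternatives contradict maximality.

\textit{Stability.} Let $\epsilon>0$. By Proposition \ref{prop:V}(a), there is
$\eta>0$ such that $V(x)<\eta$ implies $|x|_{\mathcal A}<\epsilon$. The set
$\{V<\eta\}$ is a neighbourhood of the compact set $\mathcal A$, and no
solution leaves it.

\textit{Attractivity.} Keep the same $\epsilon$ and $\eta$. By Proposition
\ref{prop:V}(c), there is $m>0$ such that $W\ge m$ on the compact set
$\mathcal F\cap\{\eta\le V\le c\}$. If $V(x(t,j))\ge\eta$, then all flow up to
$(t,j)$ took place in this set, and so $0\le V(x(t,j))\le c-mt$. Hence
$t\le c/m$, and \eqref{eq:count} bounds $t+j$ by a number depending only on $c$
and $\epsilon$. For all larger $t+j$, one has $V(x(t,j))<\eta$ and thus
$|x(t,j)|_{\mathcal A}<\epsilon$. Since $V$ is bounded on compact sets, the
convergence is uniform over compact sets of initial conditions.
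\hfill$\square$

\end{document}
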